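# Lossless Data Averaging: A Sharp Threshold for Replacing a Gaussian Sample by $d+1$ Group Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Data averaging replaces $N$ observations of $d$ variables by the means of a few groups of equal size. We study how much must be lost when the groups may depend on all variables, including the response. For Gaussian data with $d\to\infty$ and $\liminf N/d^2>1/4$, the best partition into $d+1$ groups reproduces the sample covariance matrix, up to a scalar, with relative error $\exp\{-(2+o_P(1))N\log(d)/d^2\}$. This is negligible compared with the sampling error, so least squares on these $d+1$ means is asymptotically as accurate as least squares on the full data. If $\limsup N/d^2<1/4$, then with high probability no partition into $d+1$ equal groups of size at least three makes the covariance error negligible. The optimal partition is only shown to exist. We also give two polynomial time algorithms that need no distributional assumption. The first uses $d+1$ groups and has error $O(d\ell\sqrt{\log(d+1)})$, where $\ell$ is the largest leverage score. The second uses any number $n>d$ of groups dividing $N$ and has error $O(\sqrt{d/n})$ on every data set.

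## 1 Introduction

A common way to handle a large regression data set is to reduce it to a few rows and fit the model to those rows. Sampling methods, such as the IBOSS algorithm of Wang et al. [2019], keep some of the original observations. Wang et al. [2023] proposed to keep averages instead. They split $N$ observations with $p$ covariates into $2p$ equal groups, chosen from the covariates, and apply least squares to the group means. For standard normal covariates and $N$ somewhat larger than $p^3$, their estimator has mean squared error about $p^2\sigma_\varepsilon^2/(2N\log(2p))$. This improves on sampling at the same cost, but it exceeds the full data error $p\sigma_\varepsilon^2/N$ by a factor of order $p/\log p$.

We ask whether a loss is inherent in averaging. Can about $p$ plain group means stand in for the whole data set, and how many observations does this take? We let the partition depend on all $d=p+1$ variables. In return, we require one partition to serve every regression among linear combinations of these variables. This amounts to asking that the covariance matrix of the group means be nearly proportional to that of the data. At least $d+1$ groups are needed.

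Our main result is that, for Gaussian data with $d\to\infty$, this minimal number suffices once $N/d^2$ exceeds $1/4$ by a fixed margin, and that the constant $1/4$ is sharp. Above the threshold we find the exact exponential rate of the error. In particular, least squares on $p+2$ suitable group means has squared error $(1+o_P(1))p\sigma_\varepsilon^2/N$ in the Gaussian linear model. This is an existence result, and it does not improve the computing time of Wang et al. [2023]. We complement it with two polynomial time algorithms for arbitrary data. For Gaussian data, the first has negligible error when $N\gg d^3\log d$.

Regression on group means goes back at least to Prais and Aitchison [1954], and Robinson [1950] showed that correlations of group means can be far from those of individuals. Javanmard et al. [2024] and Agarwal et al. [2024] studied how to choose groups for regression. Closest to our question, Boedihardjo et al. [2021] asked how much covariance is lost by averaging over $n$ groups. For data in the unit ball, their work and that of Jain et al. [2022] show that the worst-case loss in Frobenius norm is of order $(\log n)^{-1/2}$. That criterion requires a number of groups exponential in the inverse squared accuracy. Our criterion ignores a common scalar factor, which affects neither correlations nor regression coefficients.

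For weighted sampling, Batson et al. [2012] obtain error $O(\sqrt{d/n})$ with $n$ rows, and Maalouf et al. [2019] obtain zero error with $O(d^2)$ rows. Signed sums over groups that are chosen without seeing the data [Clarkson and Woodruff, 2013] need order $d^2$ groups for constant error in the worst case [Nelson and Nguyen, 2013]. Data-dependent versions were studied by Li et al. [2023]. We use neither weights nor signs.

The main proof is a second moment argument, as in work on random number partitioning and discrepancy [Karmarkar et al., 1986, Turner et al., 2020]. Two features of our problem need additional work. The constraints are quadratic in the partition, and the target covariance is computed from the same observations that are being partitioned.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $D_k=k(k+1)/2$. The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated.

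## 2 Distortion bounds for data averaging

**Assumption 1.** *The data matrix $\mathbf W$ is $N\times d$ and has rank $d$ after its columns are centered. Moreover, $N=nr$ for integers $n>d$ and $r\ge1$.*

Let the columns of $\mathbf V$ be an orthonormal basis of the centered column space of $\mathbf W$. An *equipartition* $\mathscr P$ divides the observations into $n$ groups of size $r$. Let $\boldsymbol\Pi$ be the orthogonal projection that replaces each coordinate of a vector in $\mathbb R^N$ by its group mean. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathbf V^\top\boldsymbol\Pi\mathbf V$. Define the *distortion*

$$
\delta(\mathscr P)=\inf_{s>0}\|s\mathbf V^\top\boldsymbol\Pi\mathbf V-\mathbf I\|=\frac{\lambda_1-\lambda_d}{\lambda_1+\lambda_d},\qquad \delta_n^*=\min_{\mathscr P}\delta(\mathscr P),
$$

with $0/0=1$. If $\delta(\mathscr P)=\delta<1$, a multiple of the covariance matrix of the group means lies between $1-\delta$ and $1+\delta$ times the sample covariance matrix. The distortion also measures exactly the worst effect of averaging on a regression.

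**Proposition 1.** *Suppose Assumption 1 holds and $\delta=\delta(\mathscr P)<1$. Let $(\mathbf Z,\mathbf y)=\mathbf W\mathbf B$ for a matrix $\mathbf B$ of full column rank, and put $\mathbf X=(\mathbf 1,\mathbf Z)$. Let $\hat{\boldsymbol\beta}$ and $\hat{\boldsymbol\beta}_{\mathscr P}$ be the least squares estimators from the full data and from the group means. Then*

$$
\|\mathbf X(\hat{\boldsymbol\beta}_{\mathscr P}-\hat{\boldsymbol\beta})\|\le\frac{\delta}{\sqrt{1-\delta^2}}\,\|\mathbf y-\mathbf X\hat{\boldsymbol\beta}\|,
$$

*with equality for some invertible $\mathbf B$.*

With $d-1$ covariates, the statistical error of the full data fit is about $\sqrt{d/N}$ times the residual norm. The relative sampling error of a Gaussian covariance matrix has the same order. We therefore call averaging *lossless* if its distortion is $o_P(\sqrt{d/N})$.

Our first theorem is a lower bound that covers every rule for choosing the groups.

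**Theorem 1.** *Suppose Assumption 1 holds, $d\ge2$, $r\ge3$, and the rows of $\mathbf W$ are independent $\mathcal N(\mu,\boldsymbol\Sigma)$ vectors with $\boldsymbol\Sigma$ positive definite. Then with probability at least $1-e^{-d^2}$,*

$$
\delta_n^*\ge c\sqrt{d/n}\;n^{-N/(D_d-1)}.
$$

The main theorem shows that this bound has the right exponent for the minimal number of groups.

**Theorem 2.** *Suppose Assumption 1 holds with $n=d+1$, and the rows of $\mathbf W$ are independent $\mathcal N(\mu,\boldsymbol\Sigma)$ vectors with $\boldsymbol\Sigma$ positive definite. If $d\to\infty$ and $\liminf N/d^2>1/4$, then*

$$
\log\frac1{\delta_{d+1}^*}=(2+o_P(1))\frac{N\log d}{d^2}.
$$

No upper bound on $N$ is required, and $\mu$ and $\boldsymbol\Sigma$ may vary arbitrarily with $d$.

**Corollary 1.** *Consider the setting of Theorem 1 with $n=d+1$ and $d\to\infty$.*

1. *If $\limsup N/d^2<1/4$, then $\delta^*_{d+1}\ge c\sqrt{d/N}$ with probability tending to one.*
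2. *If $\liminf N/d^2>1/4$, then $\delta^*_{d+1}=o_P(\sqrt{d/N})$.*
3. *In case 2, let $\mathbf W=(\mathbf Z,\mathbf y)$ have $p=d-1$ independent standard normal covariates, with $\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon$ and $\boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\sigma_\varepsilon^2\mathbf I)$ independent of $\mathbf Z$. Then an optimal equipartition into $p+2$ groups satisfies*
$$
\|\hat{\boldsymbol\beta}_{\mathscr P}-\boldsymbol\beta\|^2=(1+o_P(1))\frac{p\sigma_\varepsilon^2}{N}.
$$

**Remark 1.** There are about $d^N$ partitions, and each has distortion at most $\delta$ with probability about $\delta^{d^2/2}$. At $\delta=d^{-1/2}$ these quantities balance when $N=d^2/4$. The threshold concerns all regressions simultaneously. Part 1 makes no claim about a single regression specified in advance.

## 3 Algorithms for general data

We now drop the distributional assumption. Running times count arithmetic operations. Let $v_1^\top,\dots,v_N^\top$ be the rows of $\mathbf V$, and let $\ell=\max_i\|v_i\|^2$ be the largest leverage score of the centered data.

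**Theorem 3.** *Suppose Assumption 1 holds with $n=d+1$. A randomized algorithm finds, in expected polynomial time, an equipartition with*

$$
\delta(\mathscr P)\le Cd\,\ell\sqrt{\log(d+1)}.
$$

For Gaussian data, $\ell=O_P((d+\log N)/N)$. The algorithm is then lossless when $d\to\infty$ and $N/(d^3\log d)\to\infty$.

Theorem 3 gives nothing when some observations have high leverage. Algorithm 1 handles that case with more groups. It relies on two operations, Split and Match, which are constructed in Section E.

> **Algorithm 1:** $\mathrm{Merge}(\mathbf V,r)$
>
> **Input:** A matrix $\mathbf V$ with $nr$ rows
>
> **Output:** The $n$ group sums of an equipartition of the rows
>
> 1. If $r=1$, return $\mathbf V$.
> 2. If $r$ is even, Split $\mathbf V$ into halves $\mathbf V_1,\mathbf V_2$. Return $\mathrm{Merge}(\mathrm{Match}(\mathbf V_1,\mathbf V_2),r/2)$.
> 3. If $r$ is odd, Split $\mathbf V$ into $\mathbf V_1$ with $n$ rows and the rest $\mathbf V_2$. Return $\mathrm{Match}(\mathbf V_1,\mathrm{Merge}(\mathbf V_2,r-1))$.

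**Theorem 4.** *Suppose Assumption 1 holds. Algorithm 1 finds, in deterministic polynomial time, an equipartition with*

$$
\delta(\mathscr P)\le C\sqrt{d/n}.
$$

*A randomized version, applied directly to $\mathbf W$, runs in time $O(Nd)+\mathrm{poly}(n)$ and satisfies the same bound in expectation.*

By Theorem 1, this rate cannot be improved when $3n\le N\le d^2/\log n$.

## 4 Discussion

For large Gaussian samples, reducing the data to $d+1$ plain averages need not cost any first-order accuracy in least squares. The difficulty lies in finding the groups. The algorithm of Theorem 3 first computes the sample covariance matrix, so it saves no time over ordinary least squares. Its use is in settings where the data must be stored or released as group means. We do not know whether a lossless partition can be found in polynomial time when $d^2/4<N\ll d^3$.

The remaining sections contain the proofs.

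## A Technical lemmas

Volumes and densities of symmetric matrices refer to Lebesgue measure on the entries on and above the diagonal. We write $\Gamma_k$ for the multivariate gamma function.

**Lemma A.1.** *The set of symmetric $k\times k$ matrices of norm at most $t$ has volume $e^{O(k^2)}(t/\sqrt k)^{D_k}$. Let $g_{k,q}$ be the density of a $k\times k$ Wishart matrix with $q\ge k$ degrees of freedom and mean $\mathbf I$. For $\|w-\mathbf I\|\le1/2$,*

$$
C^{-qk}q^{D_k/2}\le g_{k,q}(w)\le C^{k^2}q^{D_k/2}.
$$

*Proof.* The set lies in a Euclidean ball of radius $t\sqrt k$. It also contains at least half of the cube $[-ct/\sqrt k,ct/\sqrt k]^{D_k}$, by the usual norm bound for a symmetric matrix with independent bounded centered entries. This gives the volume. Next,

$$
g_{k,q}(w)=\frac{(q/2)^{qk/2}}{\Gamma_k(q/2)}\det(w)^{(q-k-1)/2}e^{-q\operatorname{tr}w/2}.
$$

Stirling's formula gives $g_{k,q}(\mathbf I)=e^{O(k^2)}q^{D_k/2}$. The bounds follow from $|\log\det w|\le Ck$ and $-Ck\le\log\det w-\operatorname{tr}(w-\mathbf I)\le0$. □

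Let $\gamma$ denote the law of a matrix with independent $\mathcal N(0,1/d)$ entries. For Gaussian data, we may take $\mathbf V$ to be uniformly distributed among matrices with $d$ orthonormal columns in $\mathbf 1^\perp$.

**Lemma A.2.** *Let $\mathbf V$ have this distribution, let $\nu=N-d-2$, and let $d\le q<\nu$. Let $\mathbf O$ be a fixed matrix with $q$ orthonormal columns in $\mathbf 1^\perp$. The density of $G=\sqrt{\nu/d}\,\mathbf O^\top\mathbf V$ with respect to $\gamma$ is*

$$
\exp\{h(q)-\Omega_q(G^\top G-(q/d)\mathbf I)\},
$$

*where*

$$
\Omega_q(H)=-\frac{\nu-q}2\log\det\Big(\mathbf I-\frac{dH}{\nu-q}\Big)-\frac d2\operatorname{tr}H\ge0,
$$

*with $\Omega_q=\infty$ unless the matrix inside the determinant is positive definite. The constants satisfy*

$$
h(q)\le\frac{qd(d+3)}{4(\nu-q)},\qquad h(2d)-2h(d)\le\frac{d^3(d+3)}{4(\nu-2d)^2}\quad(\nu>2d).
$$

*Proof.* The matrix $X=\mathbf O^\top\mathbf V$ has Lebesgue density

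$$
\pi^{-qd/2}\frac{\Gamma_d((N-1)/2)}{\Gamma_d((N-1-q)/2)}\det(\mathbf I-X^\top X)^{(\nu-q)/2}
$$

on $\{\|X\|<1\}$; see Eaton [1989], Chapter 7. Dividing by the Gaussian density gives the stated form, with

$$
h(q)=\frac{qd}2\log\frac{2e}\nu+\log\frac{\Gamma_d((N-1)/2)}{\Gamma_d((N-1-q)/2)}+\frac{d(\nu-q)}2\log\Big(1-\frac q\nu\Big).
$$

Treat $q$ as real and let $\psi$ be the digamma function. Then $h(0)=0$ and

$$
h'(q)=\frac12\sum_{j=2}^{d+1}\Big\{\psi\Big(\frac{\nu-q+j}2\Big)-\log\frac{\nu-q}2\Big\}.
$$

Since $\psi(x)\le\log x$ and $\psi'(x)\ge1/x$, we have $h'(q)\le d(d+3)/(4(\nu-q))$ and $h''(q)\le d(d+3)/(4(\nu-q)^2)$. Integrating proves both bounds. □

**Lemma A.3.** *Let $Q$ be Haar distributed on $O(m)$, $m\ge3$. Suppose $f$ is $\Lambda$-Lipschitz in Frobenius norm and has mean $f_0$ on each of the two components of $O(m)$. Then $\mathrm E e^{f(Q)}\le\exp(f_0+C\Lambda^2/m)$.*

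This follows from the logarithmic Sobolev inequality; see Meckes [2019], Chapter 5.

The next lemma expands an integral of the type studied by Brézin and Gross [1980]. The proof uses the standard method of Schwinger–Dyson equations.

**Lemma A.4.** *Let $A$ be a diagonal $d\times d$ matrix with $\|A\|_F^2\le L$, and put $s_j=\operatorname{tr}A^j$. Let $U$ be Haar distributed on $O(d)$. As $d\to\infty$,*

$$
\log\mathrm E e^{d\operatorname{tr}(AU)}=\frac{ds_2}2-\frac{ds_4}4+\frac{s_2^2}4+O(d\|A\|^3)+o(1).
$$

*If $\tilde{\mathrm E}$ denotes expectation under the law with density proportional to $e^{d\operatorname{tr}(AU)}$, then $\tilde{\mathrm E}|\operatorname{tr}((AU)^2)|=O(\|A\|+d^{-1/2})$. These estimates are uniform for fixed $L$.*

*Proof.* Put $a=\max(\|A\|,d^{-1/2})$, $w_j=\operatorname{tr}((AU)^j)$ and $u=w_1$. Let $J$ range over the matrices $e_ie_j^\top-e_je_i^\top$ with $i<j$, and let $\partial_J$ be differentiation along $Ue^{sJ}$. Write $\mathcal L=\sum_J\partial_J^2$ and $[f,g]=\sum_J\partial_Jf\,\partial_Jg$. Integration by parts gives

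$$
\tilde{\mathrm E}(\mathcal Lf+d[f,u])=0.\tag{A.1}
$$

We evaluate these expressions with the identities

$$
\sum_JJMJ=M^\top-(\operatorname{tr}M)\mathbf I,\qquad \sum_J\operatorname{tr}(MJ)\operatorname{tr}(M'J)=\operatorname{tr}(MM'^\top)-\operatorname{tr}(MM').
$$

Call $f=\operatorname{tr}(A^{l_1}U\cdots A^{l_j}U)$, with all $l_i\ge1$, a word of degree $l=\sum_il_i$. We claim that

$$
(\tilde{\mathrm E}f^2)^{1/2}=O(a^{l-1}),\qquad l\le4.\tag{A.2}
$$

A product of orthogonal matrices and $l$ copies of $A$ has Frobenius norm $O(a^{l-1})$. Hence $[f,f]=O(a^{2l-2})$, $[f,u]=O(a^{l-1})$ and $|f|=O(\sqrt d\,a^{l-1})$. Also, $\mathcal Lf+j(d-1)f$ is a sum of boundedly many terms $\operatorname{tr}(M_1M_2^\top)-\operatorname{tr}M_1\operatorname{tr}M_2$, where $\operatorname{tr}M_1$ and $\operatorname{tr}M_2$ are words whose degrees add up to $l$. There are no such terms when $l=1$. Use induction for one factor and the pointwise bound for the other. Each term then has root mean square $O(\sqrt d\,a^{l-2})=O(da^{l-1})$. Applying (A.1) to $f^2$ yields

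$$
\tilde{\mathrm E}f^2\le C_La^{2l-2}/d+C_La^{l-1}(\tilde{\mathrm E}f^2)^{1/2},
$$

which proves (A.2). The second conclusion of the lemma is a special case.

Put $v=\operatorname{tr}(A^3U)$ and $x=\operatorname{tr}(A^3UAU)$. Applying (A.1) to $u,u^2,v,w_3,w_2$ gives

$$
\begin{aligned}
(d-1)\tilde{\mathrm E}u&=d(s_2-\tilde{\mathrm E}w_2),\\
(d-1)\tilde{\mathrm E}u^2&=\tilde{\mathrm E}\{(1+du)(s_2-w_2)\},\\
(d-1)\tilde{\mathrm E}v&=d(s_4-\tilde{\mathrm E}x),\\
(d-1)\tilde{\mathrm E}w_3&=2\tilde{\mathrm E}(v-uw_2)+d\,\tilde{\mathrm E}(x-w_4),\\
(d-1)\tilde{\mathrm E}w_2&=s_2-\tilde{\mathrm E}u^2+d\,\tilde{\mathrm E}(v-w_3).
\end{aligned}
$$

By (A.2), the first four equations give $\tilde{\mathrm E}u^2=s_2^2+O(a)$, $\tilde{\mathrm E}v=s_4+O(a^3)$ and $\tilde{\mathrm E}w_3=O(a^3)$. Since $a\le da^3$, the fifth gives $d\,\tilde{\mathrm E}w_2=s_2-s_2^2+ds_4+O(da^3)$. Returning to the first,

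$$
d\,\tilde{\mathrm E}u=ds_2-ds_4+s_2^2+O(da^3).
$$

If $A$ is replaced by $\theta A$, the left side is $\theta$ times the derivative of $\log\mathrm E e^{\theta d\operatorname{tr}(AU)}$. Divide by $\theta$ and integrate over $[1/d,1]$. The error is $O(d\|A\|^3+d^{-1/2}\log d)$. The interval $[0,1/d]$ contributes $O(1/d)$, by the first equation and $|w_2|\le s_2$. □

## B Concentration inequalities for the overlap of two partitions

Let $n=d+1$, and let the columns of the $n\times d$ matrix $F$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^n$. Let $P_1,\dots,P_r$ be independent uniform $n\times n$ permutation matrices. Denote the singular values of $r^{-1}\sum_jF^\top P_jF$ by $1\ge\rho_1\ge\dots\ge\rho_d$, and put

$$
\chi=\sum_i\rho_i^2,\qquad b=d/r.
$$

**Lemma B.5.** *Fix $\eta\in(0,1/10)$ and put $\theta=(1-\eta)\log n$. There is an absolute constant $C_0\ge1$ such that, for sufficiently large $d$ and $r\ge n/5$,*

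$$
\mathrm E(\chi-b)^2\le2/r^2,\tag{B.3}
$$

$$
\Pr(\rho_1\ge x)\le\exp(-crx\log d)\qquad(x\ge d^{-2/5}),\tag{B.4}
$$

$$
\mathrm E e^{\theta r\chi/2}\le e^{C_0\theta r/2},\qquad \mathrm E e^{\theta r\chi}\le e^{nr+C_0\theta r}.\tag{B.5}
$$

*Proof.* We have $\chi-b=2r^{-2}\sum_{j<l}(\operatorname{tr}(P_j^\top P_l)-1)$. The summands are pairwise independent, with mean zero and variance one. This proves (B.3).

The variable $r\rho_1$ is the supremum of $\sum_jy^\top P_jz$ over unit vectors $y,z\perp\mathbf 1$. Each summand is centered, is bounded by one, and has variance $1/d$. The inequality of Bousquet [2002] gives

$$
\Pr(r\rho_1\ge r\,\mathrm E\rho_1+s)\le\exp\{-(s/2)\log(1+s/v)\},\qquad v=r/d+2r\,\mathrm E\rho_1.
$$

The matrix Bernstein inequality [Tropp, 2012] gives $\mathrm E\rho_1\le C\sqrt{\log(d)/d}$. Taking $s=rx/2$ proves (B.4).

For (B.5), let $B\sim\mathrm{Bin}(r,1/n)$. If $s=m/r\in[e^3/n,1]$, then

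$$
\Pr(B=m)e^{\theta m^2/r}\le\exp\{-m(\log(ns)-1-\theta s)\}\le e^{-m}.
$$

Indeed, $\log(ns)-1-\theta s$ is concave and is at least one at both endpoints. Using $e^z-1\le ze^z$ for these values of $m$, we obtain

$$
\mathrm E e^{\theta B^2/r}\le e^{e^6\theta r/n^2}+\frac\theta r\sum_{m\ge1}m^2e^{-m}\le e^{C_0\theta r/n^2}.
$$

Let $B_{il}$ be the entries of $\sum_jP_j$, so that $r(\chi+1)=\sum_{i,l}B_{il}^2/r$. Each row is multinomial and hence negatively associated [Joag-Dev and Proschan, 1983]. Thus

$$
\mathrm E\exp\Big(\theta\sum_lB_{il}^2/r\Big)\le e^{C_0\theta r/n}.
$$

Carlen et al. [2006] proved that a uniform permutation $\sigma$ satisfies $\mathrm E\prod_if_i(\sigma(i))\le\prod_i(\mathrm E f_i(\sigma(i))^2)^{1/2}$ for nonnegative $f_i$. Applying this to one permutation at a time gives the first bound in (B.5). For the second, replace the permutations by independent uniform maps from $\{1,\dots,n\}$ to itself. The rows become independent, and the likelihood ratio is at most $(n^n/n!)^r\le e^{nr}$. □

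## C Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Fix an equipartition. We have $\mathbf V^\top\boldsymbol\Pi\mathbf V=\mathbf V^\top\mathbf O\mathbf O^\top\mathbf V$, where $\mathbf O$ has $q=n-1$ orthonormal columns in $\mathbf 1^\perp$. Since $r\ge3$, we have $\nu-q\ge n$. By Lemma A.2, at the cost of a factor $C^{d^2}$ in probability, we may compute the distortion from a Wishart matrix $w$ with density $g_{d,q}$.

Let $t=s\sqrt{d/q}$ with $0<s\le1/20$, and put $\tau=\operatorname{tr}(w)/d$. Distortion at most $t$ implies $\|w/\tau-\mathbf I\|\le3t$. The variable $\tau$ is independent of $w/\tau$, and $qd\tau$ is chi-squared with $qd$ degrees of freedom. Hence $\Pr(|\tau-1|\le t)\ge cs$. By Lemma A.1,

$$
\Pr(\|w/\tau-\mathbf I\|\le3t)\le\frac{\Pr(\|w-\mathbf I\|\le5t)}{cs}\le C^{d^2}s^{D_d-1}.
$$

There are at most $n^N$ equipartitions, and $D_d-1\ge d^2/2$. Take $s=c\,n^{-N/(D_d-1)}$ with $c$ small and apply the union bound. □

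We now prepare the proof of Theorem 2. We count good partitions and show that the second moment of the count is asymptotic to the square of its mean. This requires a rough bound for all pairs of partitions and a precise bound for pairs with small overlap.

Fix $\eta\in(0,1/10)$ so small that $4(1-6\eta)\liminf N/d^2>1$, and put

$$
t=\exp\{-2(1-6\eta)N\log(d)/d^2\}.
$$

Then $dt^2\to0$. Also, $r\ge n/5$ for large $d$, so $b$ is bounded. Constants in the rest of the proof may depend on $\eta$. Define

$$
\mathscr K_k=\{\Delta=\Delta^\top\in\mathbb R^{k\times k}:\|\Delta\|\le t,\ |\operatorname{tr}\Delta|\le1/d\},\qquad
\mathscr E=\{G\in\mathbb R^{d\times d}:G^\top G-\mathbf I\in\mathscr K_d\}.
$$

Membership in $\mathscr E$ depends only on the singular values. It is therefore also equivalent to $GG^\top-\mathbf I\in\mathscr K_d$.

Arrange the observations in $r$ layers of size $n$. A list $\sigma$ of $r$ permutation matrices assigns one observation of each layer to each group. Let $\mathbf O_\sigma$ be the vertical stack of these matrices, multiplied on the right by $F/\sqrt r$. Call $\sigma$ *good* if $\sqrt{\nu/d}\,\mathbf O_\sigma^\top\mathbf V\in\mathscr E$. A good list gives distortion at most $t$.

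For independent uniform lists $\sigma,\sigma'$, the singular values of $\mathbf O_\sigma^\top\mathbf O_{\sigma'}$ are distributed as in Section B. Write $\rho=\operatorname{diag}(\rho_1,\dots,\rho_d)$. For fixed lists, the ratio

$$
K(\rho)=\frac{\Pr(\sigma\text{ and }\sigma'\text{ are good})}{\Pr(\sigma\text{ is good})^2}
$$

depends only on $\rho$, by rotation invariance. The Cauchy–Schwarz inequality gives

$$
\Pr(\delta^*_{d+1}\le t)\ge1/\mathrm E K(\rho).\tag{C.6}
$$

Use principal vectors as bases of the column spaces of $\mathbf O_\sigma$ and $\mathbf O_{\sigma'}$. The two events become $G\in\mathscr E$ and $G'\in\mathscr E$, where

$$
G'=\rho G+(\mathbf I-\rho^2)^{1/2}Y
$$

and the stack of $G$ and $Y$ has the law in Lemma A.2 with $q=2d$. For $q\le2d$ and bounded $\|H\|$, Taylor expansion gives

$$
\Omega_q(H)=(1+o(1))\frac b4\|H\|_F^2.\tag{C.7}
$$

Since $dt^2\to0$, it follows that $\Pr(\sigma\text{ is good})=e^{h(d)+o(1)}\gamma(\mathscr E)$. Lemma A.2 then gives

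$$
K(\rho)\le e^{b^2/4+o(1)}\,\frac{\mathrm E_\gamma\{\mathbf 1_{\mathscr E}(G)\mathbf 1_{\mathscr E}(G')e^{-\Omega_{2d}(H)}\}}{\gamma(\mathscr E)^2},\qquad H=G^\top G+Y^\top Y-2\mathbf I,\tag{C.8}
$$

where $G$ and $Y$ are now independent with law $\gamma$.

Let $g_i,g_i'$ be the $i$th rows of $G,G'$. If $\rho_i<1$, their joint density relative to two independent rows is the Mehler kernel

$$
m_i=(1-\rho_i^2)^{-d/2}\exp\Big\{da_i\langle g_i,g_i'\rangle-\frac d2\rho_ia_i(\|g_i\|^2+\|g_i'\|^2)\Big\},\qquad a_i=\frac{\rho_i}{1-\rho_i^2}.
$$

**Proposition 2.** *Let $k$ be the number of indices with $\rho_i>1-\eta$. For large $d$,*

$$
K(\rho)\le Ce^{Cd\chi}\,t^{-D_k}.
$$

*Proof.* Note that $k\le\chi/(1-\eta)^2$. Drop the factor $e^{-\Omega_{2d}}\le1$ in (C.8). Let $G_1$ consist of the first $k$ rows of $G$ and $G_2$ of the rest, and do the same for $G'$. Put $\phi(G_1)=\gamma(\mathscr E\mid G_1)$ and $A_2=\operatorname{diag}(a_{k+1},\dots,a_d)$. Then $\|A_2\|_F^2\le C\chi$ and

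$$
\prod_{i>k}m_i\le\exp\{Cd\chi+d\operatorname{tr}(A_2G_2G_2'^\top)\}.
$$

Replacing $G_2$ by $QG_2$, with $Q\in O(d-k)$, preserves both $\mathscr E$ and the product Gaussian measure. On the two events, $\|G_2G_2'^\top\|\le2$. If $k\le d/2$, Lemma A.3 bounds the average of the right side over $Q$ by $e^{Cd\chi}$. If $k>d/2$, the same bound holds pointwise, because $\chi\ge cd$. Therefore

$$
\Pr\nolimits_\gamma(G,G'\in\mathscr E)\le e^{Cd\chi}\,\mathrm E_\gamma\{\phi(G_1)\phi(G_1')\}\le e^{Cd\chi}\gamma(\mathscr E)\sup\phi.
$$

It remains to prove that $\sup\phi\le C^{dk}t^{-D_k}\gamma(\mathscr E)$. This is immediate for $k=0$. For $k\ge1$, the value $\phi(G_1)$ depends only on $w=G_1G_1^\top$ and vanishes unless $\|w-\mathbf I\|\le t$. The density of $GG^\top$ at $\mathbf I+\Delta$ is proportional to $\det(\mathbf I+\Delta)^{-1/2}e^{-d\operatorname{tr}\Delta/2}$, which varies by a bounded factor on $\mathscr K_d$. Let $\mathscr S_w$ be the section of $\mathscr K_d$ with upper left block $w-\mathbf I$. Then

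$$
\frac{\phi(G_1)}{\gamma(\mathscr E)}\le\frac{C\operatorname{vol}(\mathscr S_w)}{g_{k,d}(w)\operatorname{vol}(\mathscr K_d)}\le\binom{D_d}{D_k}\frac C{g_{k,d}(w)\operatorname{vol}(\mathscr K_k)}.
$$

The last step uses the inequality of Rogers and Shephard [1958]: for a convex body in $\mathbb R^D$, the volume of a $j$-dimensional projection times the volume of any orthogonal section is at most $\binom Dj$ times the volume of the body. Here the projection of $\mathscr K_d$ onto the upper left block contains $\mathscr K_k$.

Under the uniform law on $\{\|\Delta\|\le t\}$, the trace has a symmetric log-concave density supported in $[-d,d]$. Thus $\mathscr K_k$ occupies at least a fraction $d^{-2}$ of this ball. Lemma A.1 gives $g_{k,d}(w)\operatorname{vol}(\mathscr K_k)\ge C^{-dk}t^{D_k}$. Finally, $\binom{D_d}{D_k}\le(ed^2/k^2)^{k^2}\le C^{dk}$. □

**Proposition 3.** *Fix $L>0$. Uniformly for $\chi\le L$ and $\rho_1\le1/2$,*

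$$
\log K(\rho)\le\frac{(\chi-b)^2}4+C_Ld\rho_1^3+o(1).
$$

*Proof.* Constants here may depend on $L$. Put $A=\operatorname{diag}(a_1,\dots,a_d)$. The fraction in (C.8) is the expectation of $e^{-\Omega_{2d}(H)}\prod_im_i$ when $G,G'$ are independent with law $\gamma$ conditioned on $\mathscr E$. Under this law, write

$$
G=QB,\quad G'=Q'B',\qquad B=(\mathbf I+\Delta)^{1/2},\quad B'=(\mathbf I+\Delta')^{1/2}.
$$

Condition on $\Delta,\Delta'\in\mathscr K_d$. The matrices $Q$ and $U=QQ'^\top$ are independent and Haar distributed.

First we bound $\Omega_{2d}(H)$ from below. Substituting $Y=(\mathbf I-\rho^2)^{-1/2}(G'-\rho G)$ gives

$$
H=\Delta+\Delta'+G^\top\rho AG+G'^\top\rho AG'-G^\top AG'-G'^\top AG.
$$

Hence $\|H+Q^\top AQ'+Q'^\top AQ\|_F\le C(t\sqrt d+\rho_1)$. With $w_2=\operatorname{tr}((AU)^2)$, we have $\|Q^\top AQ'+Q'^\top AQ\|_F^2=2\operatorname{tr}A^2+2w_2$, which is bounded. By (C.7),

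$$
\Omega_{2d}(H)\ge\frac b2(\chi+w_2)-C\rho_1-o(1).\tag{C.9}
$$

The right side depends on $Q,Q'$ only through $U$.

Next,

$$
\prod_im_i=\det(\mathbf I-\rho^2)^{-d/2}\exp\{-d\operatorname{tr}(\rho A)+d\operatorname{tr}(AU)+\xi\},
$$

where

$$
\xi=d\operatorname{tr}\{UAQ(BB'-\mathbf I)Q^\top\}-\frac d2\operatorname{tr}(\rho AQ\Delta Q^\top)-\frac d2\operatorname{tr}(U\rho AU^\top Q\Delta'Q^\top).
$$

For fixed $U$, this is a $Cdt$-Lipschitz function of $Q$. Its mean on either component of $O(d)$ is

$$
\tau\operatorname{tr}(AU)-\tfrac12\operatorname{tr}(\rho A)\operatorname{tr}(\Delta+\Delta'),\qquad \tau=\operatorname{tr}(BB'-\mathbf I)=O(1/d+dt^2)=o(1).
$$

Lemma A.3 gives $\mathrm E(e^\xi\mid U)\le\exp\{\tau\operatorname{tr}(AU)+o(1)\}$.

Now apply Lemma A.4 to $(1+\tau/d)A$. Since $w_2$ is bounded, the tilted expectation of $e^{-bw_2/2}$ is at most $1+C\rho_1+o(1)$. Also, $\rho_1\le d\rho_1^3+d^{-1/2}$. Combining these facts with (C.8) and (C.9) yields

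$$
\log K(\rho)\le\frac{b^2}4-\frac{b\chi}2+\frac{\chi^2}4+d\sum_i\Big\{-\frac12\log(1-\rho_i^2)-\rho_ia_i+\frac{a_i^2}2-\frac{a_i^4}4\Big\}+Cd\rho_1^3+o(1).
$$

Inside the braces, the coefficient of $\rho_i^2$ is $\frac12-1+\frac12=0$, and that of $\rho_i^4$ is $\frac14-1+1-\frac14=0$. The sum is therefore $O(\sum_i\rho_i^6)=O(\rho_1^3)$, and the conclusion follows. □

*Proof of Theorem 2.* Take $L=4C_0$ and split $\mathrm E K(\rho)$ into four parts.

On $\{\chi\le L,\ \rho_1\le d^{-2/5}\}$, Proposition 3 and (B.3) give a contribution of at most $1+o(1)$.

On $\{\chi\le L,\ \rho_1>d^{-2/5}\}$, we have $\log K(\rho)\le Cr\rho_1$. For $\rho_1\le1/2$ this follows from Proposition 3. For $\rho_1>1/2$ it follows from Proposition 2, since $k$ is bounded and $\log(1/t)=o(r)$. By (B.4), this part contributes $o(1)$.

On $\{\chi>L\}$, use Proposition 2, the bound $k\le\chi/(1-\eta)^2$, and the inequality $(1-6\eta)/(1-\eta)^3\le1-3\eta$. They give

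$$
\log K(\rho)\le\Big\{(1-3\eta)\frac{k+1}d+o(1)\Big\}\theta r\chi.
$$

If $L<\chi\le d/10$, this is at most $\theta r\chi/4$. By (B.5), the contribution is at most $\exp(-\theta rL/4+C_0\theta r/2)=o(1)$. If $\chi>d/10$, it is at most $(1-2\eta)\theta r\chi$. By (B.5), the contribution is at most $\exp(-\eta\theta rd/5+nr+C_0\theta r)=o(1)$.

Thus $\mathrm E K(\rho)\le1+o(1)$. By (C.6), $\delta_{d+1}^*\le t$ with probability tending to one. Since $\eta$ can be arbitrarily small, this proves one direction. Theorem 1 gives the other. □

*Proof of Proposition 1.* Restricting to the span of the variables in the regression cannot increase the distortion, so assume $\mathbf B$ is invertible. Rescale the response so that the full data residual is $\mathbf Vz$ with $\|z\|=1$. The centered covariates span $\mathbf Vz^\perp$. Both fits pass through the overall mean, so $\mathbf y-\mathbf X\hat{\boldsymbol\beta}_{\mathscr P}=\mathbf V(z+\zeta)$ for some $\zeta\perp z$.

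Put $M=\mathbf V^\top\boldsymbol\Pi\mathbf V$. The normal equations for the group means say that $M(z+\zeta)$ is parallel to $z$. Hence $\|\zeta\|$ is the tangent of the angle between $z$ and $M^{-1}z$. By the Kantorovich inequality, the minimum cosine of this angle over $z$ is $2\sqrt{\lambda_1\lambda_d}/(\lambda_1+\lambda_d)=\sqrt{1-\delta^2}$. Every unit vector $z$ arises from some $\mathbf B$. □

*Proof of Corollary 1.* For part 1, Theorem 1 gives $\delta^*_{d+1}\ge c$ when $N\le d^2/\log d$. For larger $N$ it gives $\delta^*_{d+1}\ge d^{-1/2+\kappa}$ for some fixed $\kappa>0$, whereas $\sqrt{d/N}\le\sqrt{\log(d)/d}$.

For part 2, put $\alpha=N/d^2$. Theorem 2 gives $\delta^*_{d+1}=d^{-(2+o_P(1))\alpha}=o_P((\alpha d)^{-1/2})$.

In part 3, $\|\mathbf X^\top\mathbf X/N-\mathbf I\|=o_P(1)$ and $\|\mathbf y-\mathbf X\hat{\boldsymbol\beta}\|^2=O_P(N\sigma_\varepsilon^2)$. Proposition 1 gives $\|\hat{\boldsymbol\beta}_{\mathscr P}-\hat{\boldsymbol\beta}\|^2=o_P(p\sigma_\varepsilon^2/N)$. Finally, $\|\mathbf X(\hat{\boldsymbol\beta}-\boldsymbol\beta)\|^2/\sigma_\varepsilon^2$ is chi-squared with $p+1$ degrees of freedom. □

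## D Proof of Theorem 3

We first find a fractional assignment with zero distortion and then round it. The rounding follows the binary digit method of Lovász et al. [1986].

**Lemma D.6.** *Let $n=d+1$. Let $X$ be a nonnegative $N\times n$ matrix with row sums $1$ and column sums $r$. One can find, in expected polynomial time, a zero-one matrix $X'$ with the same row and column sums such that $\|(X'-X)^\top\mathbf V\|\le C\sqrt{n\ell}$.*

*Proof.* We use the theorem of Banaszczyk [1998], made algorithmic by Bansal et al. [2018]. Given vectors of norm at most one and a symmetric convex body of standard Gaussian measure at least $1/2$, one can find signs for which the signed sum lies in $C$ times the body. We apply it to the operator norm ball of radius $C\sqrt n$ in $\mathbb R^{n\times n}$.

Append the column $\sqrt\ell\,\mathbf 1$ to $\mathbf V$, and call the result $\tilde{\mathbf V}$, with rows $\tilde v_i^\top$. Approximate $X$ by nonnegative multiples of $2^{-J}$, keeping the row sums. Some $J=O(\log N)$ changes $X^\top\tilde{\mathbf V}$ by at most $\sqrt\ell$ in norm.

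For $j=J,\dots,1$, each row has an even number of entries that are odd multiples of $2^{-j}$. Pair them. To a pair $(h,h')$ in row $i$, associate the matrix $(e_h-e_{h'})\tilde v_i^\top$, which has Frobenius norm at most $2\sqrt\ell$. Choose signs so that the signed sum has operator norm at most $C\sqrt{n\ell}$. Move the two entries of each pair by $\pm2^{-j}$ in opposite directions, according to its sign. The entries stay nonnegative and become multiples of $2^{-j+1}$.

The result assigns each observation to one group, with total error at most $C\sqrt{n\ell}$. The appended column shows that the vector $z$ of group sizes minus $r$ satisfies $\|z\|\le C\sqrt n$. Move observations from the groups that are too large to those that are too small. This changes the sum of group $h$ by at most $|z_h|\sqrt\ell$, so the additional error is at most $\|z\|\sqrt\ell$. □

*Proof of Theorem 3.* Multiply the matrix $F$ of Section B on the right by a Haar orthogonal matrix, and keep the name $F$. Put $\tau=4\sqrt{\ell\log(n)/d}$. Let $B$ keep the entries of $\mathbf VF^\top$ that exceed $\tau$ in absolute value and be zero elsewhere. By concentration on the sphere, each entry is kept with probability at most $2n^{-8}$. Hence $\mathrm E\|B\|_F^2\le2n^{-7}d$, and $\|B\|_F^2\le1/d$ with probability at least $1/2$. Repeat until this holds.

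The matrix $A=\mathbf VF^\top-B+\mathbf V\mathbf V^\top B$ satisfies $A^\top\mathbf V=F$. Its entries are at most $\tau+\sqrt{\ell/d}\le2\tau$ in absolute value. Center its rows and columns to obtain $A_0$. Since $\mathbf V$ and $F$ have centered columns, $A_0^\top\mathbf V=F$. The entries of $A_0$ are at most $8\tau$ in absolute value.

Apply Lemma D.6 to $X=\mathbf 1\mathbf 1^\top/n+A_0/(8\tau n)$. The matrix $S=X'^\top\mathbf V$ of group sums satisfies

$$
\|8\tau nS-F\|\le C\tau n\sqrt{n\ell}\le Cd\,\ell\sqrt{\log n}.
$$

The conclusion follows from $F^\top F=\mathbf I$ and $\mathbf V^\top\boldsymbol\Pi\mathbf V=S^\top S/r$. □

## E Proof of Theorem 4

For a matrix $A$ with $m$ rows, write $T(A)=A^\top\mathbf C_mA$ for its scatter matrix, where $\mathbf C_m=\mathbf I-\mathbf 1\mathbf 1^\top/m$. The main step matches the rows of two matrices so that their cross-covariance is small. Existence results of this type were obtained from interlacing families by Marcus et al. [2015], and Cohen [2016] made their construction algorithmic. We give a direct greedy proof, inspired by the barrier method of Batson et al. [2012].

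**Lemma E.7.** *Given matrices $A,B$ with $m\ge2$ rows, one can find in deterministic polynomial time a permutation matrix $P$ such that*

$$
\|A^\top\mathbf C_mPB\|^2\le\frac9{m-1}\{\|T(A)\|\operatorname{tr}T(B)+\|T(B)\|\operatorname{tr}T(A)\}.
$$

*Proof.* By scaling, assume $\|T(A)\|=\|T(B)\|=1$. Put $t^2=(\operatorname{tr}T(A)+\operatorname{tr}T(B))/(m-1)$. We seek the bound $3t$ on the norm. Every permutation gives the bound $1$, so assume $t<1/3$.

Embed the rows of $A$ and $B$ in complementary coordinate blocks of one space. We match one pair at a time. Suppose $j+1$ rows remain on each side. Let $Q,R$ be their scatter matrices and put $H=Q+R$. For a candidate pair, let $a,b$ be the deviations of the two rows from the respective remaining means, multiplied by $\sqrt{(j+1)/j}$. Selecting this pair gives the updates

$$
Q\leftarrow Q-aa^\top,\qquad R\leftarrow R-bb^\top,\qquad D\leftarrow D+ab^\top+ba^\top,
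$$

where initially $D=0$. By the updating formula for sample covariances, the final $D$ has off-diagonal block $A^\top\mathbf C_mPB$ and zero diagonal blocks. It suffices to obtain $D\preceq3t\mathbf I$ at the end.

Put $M(s)=3t\mathbf I-D-sH$ and $G=M(s)^{-1}$. We maintain

$$
M(t)\succ0,\qquad\operatorname{tr}(HM(t)^{-1})<tj.\tag{E.10}
$$

This holds initially because $M(t)\succeq2t\mathbf I$.

Suppose (E.10) holds and $j\ge3$. Choose the two rows independently and uniformly. Then $a,b$ are centered, with covariance matrices $Q/j$ and $R/j$. For $s$ near $t$, put

$$
x=\operatorname{tr}(QG)/j,\qquad y=\operatorname{tr}(RG)/j,\qquad z=\operatorname{tr}(QGRG)/j^2.
$$

Let $M_+,H_+$ be the updated matrices. The matrix determinant lemma gives

$$
\frac{\mathrm E\det M_+(s)}{\det M(s)}=\varphi(s):=1+s(x+y)-(1-s^2)(xy-z).
$$

Since $G'=GHG$, and $Q,R$ have rank at most $j$, the Cauchy–Schwarz inequality shows that

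$$
x'=x^2+x_0+jz,\qquad y'=y^2+y_0+jz
$$

for some $x_0,y_0\ge0$. Moreover, $z\ge0$ and $z'\ge0$. For the latter, $j^2z'=2\operatorname{tr}(\tilde Q^2\tilde R+\tilde Q\tilde R^2)$, where $\tilde Q=G^{1/2}QG^{1/2}$ and $\tilde R=G^{1/2}RG^{1/2}$. At $s=t$, differentiation gives

$$
\varphi'-(x+y)\varphi=t\{x_0+y_0+2(j-1)z\}-(1-t^2)\{yx_0+xy_0+(j+1)(x+y)z-z'\}.
$$

This is nonnegative, since $x+y<t$ and $j+1\le2(j-1)$. Also, $\varphi(t)\ge1-xy>0$. Give each pair the score

$$
f=(\det M_+)'(t)+t(j-1)\det M_+(t).
$$

As $(\log\det M)'=-j(x+y)$, we obtain

$$
\mathrm E f\ge\det M(t)\,\varphi(t)(j-1)(t-x-y)>0.
$$

Select a pair with $f>0$. We check that it preserves (E.10). Write $M_+(t)=M_1-ww^\top$, where

$$
M_1=M(t)+\tfrac{1+t}2(a-b)(a-b)^\top,\qquad w=\sqrt{(1-t)/2}\,(a+b).
$$

Put $G_1=M_1^{-1}\preceq G$ and $q=w^\top G_1w$. Then

$$
f/\det M_1=(1-q)\{t(j-1)-\operatorname{tr}(H_+G_1)\}-w^\top G_1H_+G_1w.
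$$

If $q\ge1$, then $a^\top Ga+b^\top Gb\ge1$. It follows that $\operatorname{tr}(H_+G_1)\le\operatorname{tr}(H_+G)<tj-1<t(j-1)$, which forces $f\le0$. Hence $q<1$ and $M_+(t)\succ0$. The inequality $f>0$ is now exactly the second condition of (E.10) with $j-1$ in place of $j$.

When $j=2$, (E.10) gives $H\preceq2tM(t)\preceq M(t)$. Match the remaining rows arbitrarily. Since $ab^\top+ba^\top\preceq aa^\top+bb^\top$, this increases $D$ by at most $H$. The final matrix is at most $D+M(t)\preceq3t\mathbf I$. □

*Proof of Theorem 4.* For matrices $A,B$ with $m$ rows and at most $d$ columns, define $\mathrm{Match}(A,B)=A+PB$, with $P$ from Lemma E.7. Then

$$
\|T(A+PB)-T(A)-T(B)\|\le12\sqrt{d\,\|T(A)\|\,\|T(B)\|/m}.\tag{E.11}
$$

To define Split, let $A$ have $m$ rows and at most $d$ columns, and let $d\le k\le m/2$. Center and scale $A$ so that $\|T(A)\|\le1$. Apply Lemma E.7 with

$$
B=\big(e_1,\dots,e_k,\ d^{-1/2}(e_1+\dots+e_k)\big).
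$$

Here $\|T(B)\|\le2k/d$ and $\operatorname{tr}T(B)\le2k$, so $\|A^\top PB\|^2\le72k/m$. The columns of $A^\top PB$ are $k$ selected rows of $A$, followed by their sum $s$ divided by $\sqrt d$. Let $A_1$ consist of these rows and $A_2$ of the rest. Then

$$
\|T(A_1)\|\le\frac{72k}m,\qquad 0\preceq T(A)-T(A_1)-T(A_2)=\Big(\frac1k+\frac1{m-k}\Big)ss^\top\preceq\frac{144d}m\mathbf I.\tag{E.12}
$$

Let $e(r)$ be the supremum of $\|T(\mathrm{Merge}(A,r))-T(A)\|/\|T(A)\|$ over inputs with at most $d$ columns, and put $\epsilon_r=\sqrt{d/(nr)}$. We have $e(1)=0$. From (E.11) and (E.12),

$$
1+e(r)\le(1+C\epsilon_r)\times
\begin{cases}1+e(r/2),&r\text{ even},\\ 1+e(r-1),&r\text{ odd}.\end{cases}
$$

In the odd case we used that the $n$ rows set aside have scatter of relative norm at most $72/r$. The parameter $r$ is at least halved in every two calls. Therefore $1+e(r)\le\exp(C\sqrt{d/n})$, and so $e(r)\le C\sqrt{d/n}$. For the input $\mathbf V$, we have $T(\mathbf V)=\mathbf I$, and the output has scatter matrix $r\mathbf V^\top\boldsymbol\Pi\mathbf V$. This proves the deterministic claim.

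In the randomized version, calls with $r>d$ use uniformly random splits and permutations. These calls do not depend on the coordinates used for the data, and they take total time $O(Nd)$. At the first call with $r\le d$, whiten its input $A_*$ on the range of $T(A_*)$ and run the deterministic algorithm. This takes time $\mathrm{poly}(n)$. The scatter of its output lies between $(1\pm C\sqrt{d/n})T(A_*)$.

We analyze the errors in the coordinates of $\mathbf V$. For a random split, the middle matrix in (E.12) has expected trace $\operatorname{tr}T(A)/(m-1)$, and $\mathrm E\operatorname{tr}T(A_1)=(k-1)\operatorname{tr}T(A)/(m-1)$. For a random permutation, $A^\top\mathbf C_mPB$ has mean zero and

$$
\mathrm E\|A^\top\mathbf C_mPB\|_F^2=\operatorname{tr}T(A)\operatorname{tr}T(B)/(m-1).
$$

Thus every scatter matrix in the recursion has expected trace $O(d)$, and that of the rows set aside in a random odd call has expected trace $O(d/r)$. By the Cauchy–Schwarz inequality, a random call with parameter $r$ adds errors of expected norm $O(d/\sqrt{nr})$. Their sum over the calls with $r>d$ is $O(\sqrt{d/n})$. In particular, $\mathrm E\|T(A_*)\|=O(1)$, so the deterministic stage adds an expected error of the same order. □
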